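# Fixed relative precision estimators of the Laplace exponent for multivariate compound Poisson and Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)$ be a pure jump Lévy process with jumps in $[0,1]^d$. We estimate its whole law with fixed relative precision: with probability at least $1-\alpha$, the estimate of the Laplace exponent must have relative error at most $\varepsilon$ at all arguments simultaneously. We find the minimax expected observation time, including the constant, as $\varepsilon\to0$ and $\alpha\to0$, uniformly in $d$. In a fixed dimension, the whole law costs asymptotically no more than a single growth rate. The main tool is an exact comparison theorem: among all Poisson counts indexed by unions of sets from $d$ nested families, sums of $d$ independent Poisson processes are the most likely to cross any boundary. It gives a sharp $d$-parameter maximal inequality, and a Bennett inequality for the entire multivariate tail function under arbitrary dependence.

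*Keywords:* Lévy processes, Laplace exponent, Relative error, Sequential estimation, Worst case efficiency, Supermodular order

## 1. Introduction

Consider an insurer with $d$ lines of business. A standard model for its cumulative losses is a compound Poisson process
$$X(t)=\sum_{j=1}^{N(t)}Y_j ,$$
where the $Y_j$ are i.i.d. random vectors in $[0,1]^d$. One event may affect several lines, so the coordinates of $Y_j$ may be arbitrarily dependent. We also allow Lévy processes with infinitely many small jumps. The growth rates $\mu_i=\mathbb EX_i(1)$ give the net premiums, but say little about the risk. The law of the process is determined by its Laplace exponent
$$\Phi(\lambda)=-\log \mathbb E\,e^{-\langle\lambda,X(1)\rangle},\qquad \lambda\in[0,\infty)^d .$$

For $d=1$, Niemiro (2019), following Dagum et al. (2000) and Gajek et al. (2013), studied estimators of the growth rate $\mu$ with relative precision $\varepsilon$ and confidence $1-\alpha$, called $\varepsilon$-$\alpha$-approximations. His procedure stops when $X$ reaches a given level. Its observation time satisfies $\mu\mathbb ET\sim2\varepsilon^{-2}\log\alpha^{-1}$, and the Poisson process shows that this cannot be improved.

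We ask for the same guarantee for the whole law, namely $|\hat\Phi(\lambda)-\Phi(\lambda)|\le\varepsilon\Phi(\lambda)$ for all $\lambda$ at once. Equivalently, for every $t$, the fitted Laplace transform at time $t$ must lie between the true ones at times $(1-\varepsilon)t$ and $(1+\varepsilon)t$. Put $\mu=\min_i\mu_i$ and
$$\Psi(d,L)=\inf_{0<\gamma<1}\frac{L-d\log(1-\gamma)}{2\gamma(1-\gamma)} .$$
We prove that
$$\inf_{\text{procedures}}\ \sup_{\text{processes}}\ \mu\,\mathbb ET\ \sim\ \frac{\Psi(d,\log\alpha^{-1})}{\varepsilon^2}\qquad(\varepsilon\to0,\ \alpha\to0),\tag{1.1}$$
uniformly in $d\ge1$. The numerator is asymptotic to $2\log\alpha^{-1}$ when $d\ll\log\alpha^{-1}$, and to $d/2$ when $d\gg\log\alpha^{-1}$. The optimum is attained by the empirical Lévy measure, computed when all coordinates have reached an explicit level. This procedure and its nonasymptotic guarantee are given in Section 3. The lower bound is in Section 4.

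Behind (1.1) is an exact form of the principle that the Poisson process is the worst case. Let $\Pi$ be a Poisson random measure with intensity $\Lambda$, and let $S$ range over unions of $d$ sets, one from each of $d$ nested families. Complements of orthants are the main example. Theorem 3.1 says that, however the families overlap, the field $\Pi(S)$ is at most as likely to cross a boundary as a sum $N_1(s_1)+\dots+N_d(s_d)$ of independent Poisson processes. In particular,
$$\mathbb P\Big(\sup_S\big[\theta\,\Pi(S)-(e^\theta-1)\Lambda(S)\big]\ge z\Big)\le e^{-z}\sum_{j=0}^{d-1}\frac{z^j}{j!},\tag{1.2}$$
and equality is attained for every $d\ge1$, $z>0$ and $\theta<0$.

For $d=1$, (1.2) is the classical inequality of Lundberg and Ville; related bounds for empirical distribution functions are due to Wellner (1978). For $d>1$, relative deviations are usually bounded by Vapnik–Chervonenkis methods, see Li et al. (2001), Giné and Koltchinskii (2006) and, for complements of orthants, Goix et al. (2015). These methods lose constant or logarithmic factors and do not identify an extremal case. The closest precursor of Theorem 3.1 known to us is in Adler and Brown (1986), who used Slepian's inequality to find the worst case for the Gaussian limit of the bivariate Kolmogorov–Smirnov statistic. Slepian inequalities for infinitely divisible vectors were studied by Samorodnitsky and Taqqu (1994).

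Our proof of the comparison joins two known devices: rearrangement for supermodular functions (Tchen, 1980) and the description of greedy matching by comparator gates (Mayr and Subramanian, 1992). We pass from bounded jumps to counts by uniform marks, as in Huber (2017). The lower bound follows the Bayesian approach to asymptotic minimaxity of Dvoretzky et al. (1956).

## 2. Statement of the problem

Let $X$ be a driftless pure jump Lévy process with Lévy measure $\nu$ on $[0,1]^d\setminus\{0\}$. We assume that
$$0<\mu_i=\int x_i\,\nu(dx)<\infty\quad(i=1,\dots,d),\qquad \mu=\min_i\mu_i .$$
For a function $f\ge0$ with $f(0)=0$, write
$$\nu(f)=\int f\,d\nu,\qquad X_f(t)=\sum_{u\le t}f(\Delta X(u)).$$
Thus $\nu(f)$ is the growth rate of $X_f$, and $\Phi(\lambda)=\nu(1-e^{-\langle\lambda,\cdot\rangle})$.

Let $\mathcal F_t$ be generated by the trajectory up to time $t$ and by an independent randomization. A *procedure* consists of a finite stopping time $T$ and an $\mathcal F_T$-measurable continuous function $\hat\Phi$. We require that, for every $\nu$ as above,
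$$\mathbb P\big(|\hat\Phi(\lambda)-\Phi(\lambda)|\le\varepsilon\Phi(\lambda)\ \text{ for all }\lambda\in[0,\infty)^d\big)\ge1-\alpha ,\tag{2.1}$$
where $\varepsilon,\alpha\in(0,1)$. The cost of a procedure is $\sup_\nu\mu\mathbb ET$.

We need some elementary properties of $\Psi$ as a function on $[0,\infty)^2$. As an infimum of linear functions, it is positively homogeneous, concave and upper semicontinuous. Moreover,
$$2L+d/2\le\Psi(d,L)\le 2L+2d\log2 ,$$
with equality on the left if $d=0$ or $L=0$. It follows that $\Psi$ is continuous, including on the axes.

Throughout, $\Gamma_k$ denotes a gamma random variable with shape $k$ and scale 1.

## 3. Construction of an $\varepsilon$-$\alpha$-approximation of $\Phi$

### 3.1. The comparison theorem and auxiliary results

Let $\Pi$ be a Poisson random measure with a $\sigma$-finite intensity $\Lambda$ on any measurable space. A *chain* is a countable family of sets of finite $\Lambda$-measure which is totally ordered by inclusion. Fix chains $\mathcal C_1,\dots,\mathcal C_d$. For $C=(C_1,\dots,C_d)\in\mathcal C_1\times\dots\times\mathcal C_d$, put
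$$S(C)=C_1\cup\dots\cup C_d,\qquad s_i(C)=\Lambda\big(C_i\setminus(C_1\cup\dots\cup C_{i-1})\big).$$
Let $N_1,\dots,N_d$ be independent Poisson processes of rate 1, and put
$$N(C)=N_1(s_1(C))+\dots+N_d(s_d(C)).$$
Since $\sum_is_i(C)=\Lambda(S(C))$, the fields $\Pi(S(C))$ and $N(C)$ have the same one-dimensional distributions.

Recall that $\varphi:\mathbb R^m\to\mathbb R$ is *supermodular* if $\varphi(y)+\varphi(y')\le\varphi(y\vee y')+\varphi(y\wedge y')$, where maxima and minima are coordinatewise.

**Theorem 3.1.** *For any $C^1,\dots,C^m$ and any bounded supermodular $\varphi$,*
$$\mathbb E\varphi\big(N(C^1),\dots,N(C^m)\big)\le\mathbb E\varphi\big(\Pi(S(C^1)),\dots,\Pi(S(C^m))\big).\tag{3.1}$$
*Consequently, for arbitrary real numbers $b(C)$,*
$$\begin{aligned}\mathbb P\big(\Pi(S(C))>b(C)\text{ for some }C\big)&\le\mathbb P\big(N(C)>b(C)\text{ for some }C\big),\\ \mathbb P\big(\Pi(S(C))<b(C)\text{ for some }C\big)&\le\mathbb P\big(N(C)<b(C)\text{ for some }C\big).\end{aligned}\tag{3.2}$$
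*Equality holds if sets from different chains are disjoint.*

**Proof.** We first discretize. The sets $C_i^l$, $i\le d$, $l\le m$, divide their union into finitely many cells. Both sides of (3.1) are continuous functions of the masses of these cells. We may therefore assume that all the masses are integer multiples of some $\delta>0$. After splitting the cells, we may assume that the space consists of $n$ *items*, each of mass $\delta$.

For each $i$, choose a linear order $\prec_i$ of the items in which $C_i^1,\dots,C_i^m$ are initial segments. Put $n_i^l=s_i(C^l)/\delta$. Then $S(C^l)$ is produced by the following greedy rule:

(G) For $i=1,\dots,d$ in turn, select the $\prec_i$-first item not yet selected, and do this $n_i^l$ times.

Indeed, when the turn of $i$ comes, exactly $n_i^l$ items of $C_i^l$ are unselected, and they precede all other unselected items in $\prec_i$.

Next, introduce *tokens* $(i,k)$ for $i\le d$, $k\le n$. To each item or token $w$ attach a set $A_w\subseteq\{1,\dots,m\}$ and a random variable $\xi_w$, the $\xi_w$ being i.i.d. Poisson with mean $\delta$. Consider the random vector
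$$Y=\sum_w\xi_w\mathbf 1_{A_w}\in\mathbb R^m .$$
Initially, let $A_x=\emptyset$ for every item $x$, and let $A_{(i,k)}=\{l:n_i^l\ge k\}$. Then $Y$ has the law of $(N(C^l))_{l\le m}$.

An *exchange* between an item $x$ and a token $w$ is the replacement
$$(A_x,A_w)\longmapsto(A_x\cup A_w,\ A_x\cap A_w).$$
We claim that an exchange does not decrease $\mathbb E\varphi(Y)$. Let $P=A_x\setminus A_w$ and $Q=A_w\setminus A_x$ before the exchange. Condition on the unordered pair $\{\xi_x,\xi_w\}=\{a,b\}$ and on all the other variables. There is then a fixed vector $y$ such that
$$Y=y+\xi_x\mathbf 1_P+\xi_w\mathbf 1_Q\ \text{ before},\qquad Y=y+\xi_x\mathbf 1_{P\cup Q}\ \text{ after}.$$
The two assignments of $a,b$ to $\xi_x,\xi_w$ are equally likely. By supermodularity,
$$\varphi(y+a\mathbf 1_P+b\mathbf 1_Q)+\varphi(y+b\mathbf 1_P+a\mathbf 1_Q)\le\varphi(y+a\mathbf 1_{P\cup Q})+\varphi(y+b\mathbf 1_{P\cup Q}),$$
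which proves the claim.

Now take the tokens in lexicographic order, and let the token $w=(i,k)$ exchange with all the items in the order $\prec_i$. Consider the effect on one index $l$. If $l\notin A_w$, nothing happens to $l$. If $l\in A_w$, then $l$ is moved from $A_w$ to the set of the $\prec_i$-first item which does not yet contain it. Thus, for every $l$ simultaneously, the exchanges carry out rule (G).

At the end all token sets are empty and $A_x=\{l:x\in S(C^l)\}$. Hence $Y$ has the law of $(\Pi(S(C^l)))_{l\le m}$, and (3.1) follows.

The indicators of $\{y:y\le b\}$ and $\{y:y\ge b\}$ are supermodular. This gives (3.2) for finitely many $C$, and then for all $C$ by monotone convergence. If sets from different chains are disjoint, the two fields have the same law. $\square$

For example, let $\Pi$ count the jumps of $X$ up to time $t$, and let $\mathcal C_i$ consist of the sets $\{x:x_i>a\}$ with rational $a>0$. Suppose that $b(C)=g(\Lambda(S(C)))$ for a continuous function $g$. Then the probability of crossing the boundary upwards is at most
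$$\mathbb P\big(N_1(s_1)+\dots+N_d(s_d)>g(s_1+\dots+s_d)\text{ for some }s\in[0,\infty)^d\big),$$
and likewise downwards. These bounds do not depend on $\nu$. They are attained when the coordinates of $X$ are independent and have infinite, atomless Lévy measures.

Below, $S$ ranges over the sets $S(C)$, and
$$\beta(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon .$$

**Corollary 3.1.** *For every real $\theta$ and $z>0$,*
$$\mathbb P\Big(\sup_S\big[\theta\,\Pi(S)-(e^\theta-1)\Lambda(S)\big]\ge z\Big)\le\mathbb P(\Gamma_d\ge z).\tag{3.3}$$
*For $\theta<0$, equality holds if sets from different chains are disjoint and the masses of the sets in each chain are dense in $[0,\infty)$. Furthermore, for $v>0$ and $0<\varepsilon<1$,*
$$\begin{aligned}\mathbb P\big(\exists S:\ \Lambda(S)\ge v,\ \Pi(S)\ge(1+\varepsilon)\Lambda(S)\big)&\le\mathbb P\big(\Gamma_d\ge v\beta(\varepsilon)\big),\\ \mathbb P\big(\exists S:\ \Lambda(S)\ge v,\ \Pi(S)\le(1-\varepsilon)\Lambda(S)\big)&\le\mathbb P\big(\Gamma_d\ge v\beta(-\varepsilon)\big).\end{aligned}\tag{3.4}$$

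**Proof.** By (3.2), the supremum in (3.3) is stochastically dominated by $Z_1+\dots+Z_d$, where
$$Z_i=\sup_{s\ge0}\big[\theta N_i(s)-(e^\theta-1)s\big].$$
The $Z_i$ are independent. The exponential of the expression in brackets is a martingale starting from 1, so $\mathbb P(Z_i\ge z)\le e^{-z}$. This proves (3.3). For $\theta<0$ the martingale has no upward jumps and tends to zero, so $\mathbb P(Z_i\ge z)=e^{-z}$. This gives the case of equality.

For (3.4), take $\theta=\log(1\pm\varepsilon)$. On the corresponding event the supremum in (3.3) is at least $v\beta(\pm\varepsilon)$. $\square$

For a single set, (3.4) is Bennett's inequality for the Poisson law. Passing to all the sets $S$ only replaces the exponential tail by the tail of $\Gamma_d$. The same is true, up to a factor 2 for each tail, for samples of fixed size.

**Corollary 3.2.** *Let $F_n$ be the empirical distribution function of $n$ independent observations from any distribution function $F$ on $\mathbb R^d$. For $p,\varepsilon\in(0,1)$,*
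$$\mathbb P\Big(\exists x:\ 1-F(x)\ge p,\ \Big|\frac{1-F_n(x)}{1-F(x)}-1\Big|\ge\varepsilon\Big)\le4\,\mathbb P\big(\Gamma_d\ge np\,\beta(\varepsilon)\big).$$

**Proof.** Apply (3.3) to a sample of Poisson size $N$ with mean $n$ and to the sets $\bigcup_i\{y:y_i>x_i\}$. By right continuity, the supremum over rational $x$ equals that over all $x$. Thus (3.4) holds over all $x$, with $v=np$.

The first event in (3.4) is preserved by adding observations and the second by deleting them. Since $\mathbb P(N\ge n)\ge1/2$ and $\mathbb P(N\le n)\ge1/2$, fixing the sample size at $n$ at most doubles each bound. Finally, $\beta(-\varepsilon)\ge\beta(\varepsilon)$. $\square$

### 3.2. The sequential estimator $\hat\nu_r$

For $r>0$, define
$$T_r=\inf\{t:\min_iX_i(t)\ge r\},\qquad \hat\nu_r(f)=\frac{X_f(T_r)}{T_r},\qquad\hat\Phi_r(\lambda)=\hat\nu_r\big(1-e^{-\langle\lambda,\cdot\rangle}\big).$$
We prove the guarantee for the class $\mathcal H$ of all functions
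$$f(x)=1-h_1(x_1)\cdots h_d(x_d),$$
where each $h_i:[0,1]\to[0,1]$ is convex, nonincreasing and Lipschitz, with $h_i(0)=1$. This class contains the functions $1-e^{-\langle\lambda,x\rangle}$. It also contains the coordinates $x_i$ and the retained losses $\min(x_i,a)$ for all retention levels $a$.

For $a\in((0,1]\cup\{\infty\})^d$, let
$$g_a(x)=1-\prod_{i=1}^d(1-x_i/a_i)_+ .$$
Every $f\in\mathcal H$ is a mixture of the functions $g_a$. To see this, write the right derivative of a factor $h$ as $-h'(x)=\rho((x,1])$, where $\rho$ is a finite measure on $(0,1]$. Then
$$h(x)=h(1)+\int_{(0,1]}(1-x/a)_+\,a\,\rho(da),$$
and the total weight is $h(0)=1$.

Let $\mathcal A$ be the set of those $a\ne(\infty,\dots,\infty)$ whose finite coordinates are rational. Put
$$Y^\pm(t)=\sup_{a\in\mathcal A}\Big[\pm\big(X_{g_a}(t)-t\nu(g_a)\big)-\varepsilon t\nu(g_a)\Big].$$
Since $g_a(x)\le\sum_ix_i/a_i$, both $X_{g_a}(t)$ and $\nu(g_a)$ are finite and continuous in the finite coordinates of $a$. Therefore
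$$Y^+(t)\le0\text{ and }Y^-(t)\le0\quad\Longrightarrow\quad\Big|\frac{X_f(t)}t-\nu(f)\Big|\le\varepsilon\nu(f)\ \text{ for all }f\in\mathcal H.\tag{3.5}$$

**Lemma 3.1.** *Let $R=2\varepsilon/(1+\varepsilon)$. For $0<\gamma<1$, $t>0$ and either sign,*
$$\mathbb E\exp\{\gamma RY^\pm(t)\}\le\frac d{(1-\gamma)^d}\exp\{-\gamma(1-\gamma)\varepsilon R\mu t\}.$$

**Proof.** For $|\theta|\le R$ we have
$$e^\theta-1-\theta\le\frac{\theta^2}{2(1-|\theta|/3)}\le\frac{(1+\varepsilon)\theta^2}2=\frac{\varepsilon\theta^2}R .\tag{3.6}$$

Attach to each jump an independent mark, uniform on $(0,1)^d$. The marked jumps up to time $t$ form a Poisson random measure $\Pi$ with intensity $\Lambda=t\nu\otimes\mathrm{Leb}$. Put
$$C_i(a_i)=\{(x,u):x_i>a_iu_i\},\qquad S_a=\bigcup_iC_i(a_i).$$
Then $\Lambda(S_a)=t\nu(g_a)$ and $\mathbb E[\Pi(S_a)\mid X]=X_{g_a}(t)$. Write
$$D(S)=\pm(\Pi(S)-\Lambda(S))-\varepsilon\Lambda(S).$$
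By the conditional Jensen inequality, it suffices to bound $\mathbb E\exp\{\gamma R\sup_aD(S_a)\}$.

Each $S_a$ contains at least one of the sets $B_i=C_i(1)$, and $\Lambda(B_i)=t\mu_i$. The restrictions of $\Pi$ to $B_i$ and to its complement are independent. Hence
$$\mathbb E\exp\{\gamma R\sup_aD(S_a)\}\le\sum_{i=1}^d\mathbb E\exp\{\gamma RD(B_i)\}\ \mathbb E\exp\{\gamma R\sup_aD(S_a\setminus B_i)\}.$$
By (3.6) with $\theta=\pm\gamma R$, the first factor is at most $\exp\{-\gamma(1-\gamma)\varepsilon R\mu t\}$.

For the second factor, (3.6) with $\theta=\pm R$ gives
$$RD(S)\le\theta\,\Pi(S)-(e^\theta-1)\Lambda(S).$$
The sets $S_a\setminus B_i$ are again unions of sets from $d$ chains. By Corollary 3.1, the second factor is at most $\mathbb Ee^{\gamma\Gamma_d}=(1-\gamma)^{-d}$. $\square$

**Theorem 3.2.** *For all $r>0$ and $\varepsilon,\gamma\in(0,1)$,*
$$\mathbb P\big(|\hat\nu_r(f)-\nu(f)|>\varepsilon\nu(f)\text{ for some }f\in\mathcal H\big)\le\frac{2d}{(1-\gamma)^d}\exp\Big\{-\frac{2\gamma(1-\gamma)\,r\varepsilon^2}{(1+\varepsilon)^2}\Big\}.$$

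**Proof.** Fix $0<t_0<r/((1+\varepsilon)\mu)$. Given the sizes of the jumps in $[0,t]$ and the later trajectory, the times of these jumps are independent and uniform on $[0,t]$. Thus the processes $X_{g_a}(t)/t$ are reverse martingales with respect to a common filtration.

By convexity, $\exp\{\gamma Rt_0Y^\pm(t)/t\}$, $t\ge t_0$, is a reverse submartingale. Doob's inequality, applied first with a finite subset of $\mathcal A$, gives
$$\mathbb P\big(Y^\pm(t)>0\text{ for some }t\ge t_0\big)\le\mathbb E\exp\{\gamma RY^\pm(t_0)\}.$$

Suppose that neither of these two events occurs. Choose $i$ with $\mu_i=\mu$. By (3.5), $X_i(t_0)\le(1+\varepsilon)\mu t_0<r$, so $T_r\ge t_0$. We may therefore apply (3.5) at $t=T_r$. It remains to use Lemma 3.1 and to let $t_0\uparrow r/((1+\varepsilon)\mu)$. $\square$

The bound in Theorem 3.2 does not involve $\nu$, so we can solve it for $r$. Let
$$r(d,\varepsilon,\alpha)=\Big(\frac{1+\varepsilon}\varepsilon\Big)^2\,\Psi\Big(d,\log\frac{2d}\alpha\Big).$$

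**Theorem 3.3.** *For $r=r(d,\varepsilon,\alpha)$, the procedure $(T_r,\hat\Phi_r)$ satisfies (2.1), and*
$$\mu\,\mathbb ET_r\le\big(\sqrt{r+1}+\sqrt{\log d}\big)^2 .$$

**Proof.** For the first statement, apply Theorem 3.2 with the $\gamma$ which attains the infimum in the definition of $\Psi$.

For the second, write $T_r=\max_iT^i$, where $T^i$ is the time at which $X_i$ reaches $r$. Let $\theta>0$. For $x\in[0,1]$ we have $1-e^{-\theta x}\ge x\theta/(1+\theta)$, so
$$\exp\Big\{-\theta X_i(t)+\frac{\theta\mu t}{1+\theta}\Big\}$$
is a supermartingale. Since $X_i(T^i)\le r+1$, optional stopping gives $\mathbb E\exp\{\theta\mu T^i/(1+\theta)\}\le e^{\theta(r+1)}$. Summing over $i$ and using Jensen's inequality, we get
$$\mu\,\mathbb ET_r\le(1+\theta)(r+1)+(1+1/\theta)\log d .$$
Take the infimum over $\theta$. $\square$

In particular, for $d=1$ the level $r=2(1+1/\varepsilon)^2\log(4/\alpha)$ suffices for the whole class $\mathcal H$.

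## 4. Worst case lower bound for the observation time

We now turn to arbitrary procedures. The estimate $\hat\Phi$ need not be a Laplace exponent, and the stopping rule may be randomized.

**Theorem 4.1.** *For every $\kappa\in(0,1)$ there are $\varepsilon_0,\alpha_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, $\alpha<\alpha_0$, $d\ge1$ and $(T,\hat\Phi)$ satisfies (2.1), then*
$$\mu\,\mathbb ET>\kappa\,\frac{\Psi(d,\log\alpha^{-1})}{\varepsilon^2}$$
*for some compound Poisson process with finitely many possible jumps.*

Theorems 3.3 and 4.1 together prove (1.1). Indeed, $\log(2d)/(d+\log\alpha^{-1})\to0$ as $\alpha\to0$, uniformly in $d$. By the homogeneity and continuity of $\Psi$, the upper bound in Theorem 3.3 is therefore $(1+o(1))\Psi(d,\log\alpha^{-1})/\varepsilon^2$.

We first prove a Gaussian estimate. Call a finite subset of $[0,\infty)$ a *$\delta$-grid* if it contains 0, its gaps are at most $2\delta$, and its largest element is at least $1/\delta$. Let $B_0,B_1,\dots$ now denote independent standard Brownian motions.

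**Lemma 4.1.** *Let $p\in[0,1]$ and $0<\xi<\Psi(p,1-p)$, with $\xi\ne p/2$. There is $\delta>0$ for which the following holds. Consider any sequence of parameters with*
$$L\to\infty,\qquad n\ge L,\qquad L/n\to1-p,\qquad d'/n\to p,\qquad u_0/n\to\xi,$$
*and any $\delta$-grids $G_1,\dots,G_{d'}$. Then*
$$q:=\mathbb P\Big(B_0(u_0)-u_0+\sum_{i=1}^{d'}\max_{u\in G_i}\big(B_i(u)-u\big)>0\Big)$$
*satisfies $qe^L\to\infty$.*

**Proof.** Denote the event by $A$. The variables $M_i=\max_{u\ge0}(B_i(u)-u)$ are exponential with mean $1/2$. For $0\le\gamma<1$, let $\mathbb Q$ be the probability measure with density
$$e^{2\gamma B_0(u_0)-2\gamma^2u_0}\prod_{i=1}^{d'}(1-\gamma)e^{2\gamma M_i}.$$
Under $\mathbb Q$ the paths remain independent. The variable $B_0(u_0)$ has mean $2\gamma u_0$ and variance $u_0$, and each $M_i$ is exponential with mean $1/(2(1-\gamma))$. Put
$$m(\gamma)=(2\gamma-1)\xi+\frac p{2(1-\gamma)},\qquad I(\gamma)=2\gamma^2\xi+p\Big(\frac\gamma{1-\gamma}+\log(1-\gamma)\Big).$$
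The Kullback–Leibler divergence is $\mathrm{KL}(\mathbb Q\|\mathbb P)=n(I(\gamma)+o(1))$.

The maximum over $G_i$ lies between 0 and $M_i$. By continuity of paths and dominated convergence, its $\mathbb Q$-mean tends to that of $M_i$ as $\delta\to0$, uniformly over $\delta$-grids. Suppose that $m(\gamma)>0$ and that $\delta$ is small enough. Then the sum defining $A$ eventually has $\mathbb Q$-mean at least $nm(\gamma)/2$, and its variance is $O(n)$. Hence $\mathbb Q(A)\to1$.

If $\xi<p/2$, take $\gamma=0$ to get $q\to1$.

If $\xi>p/2$, the increasing function $m$ has a root $\gamma_0\in(0,1/2]$. Since $\xi<\Psi(p,1-p)$,
$$I(\gamma_0)=I(\gamma_0)-2\gamma_0m(\gamma_0)=2\gamma_0(1-\gamma_0)\xi+p\log(1-\gamma_0)<1-p .$$
Choose $\gamma>\gamma_0$ so that still $I(\gamma)<1-p$. The data processing inequality gives
$$\mathbb Q(A)\log q^{-1}\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log2 .$$
Thus $\log q^{-1}\le n(I(\gamma)+o(1))$, whereas $L=n(1-p+o(1))$. $\square$

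**Proof of Theorem 4.1.** Suppose that the statement fails for some $\kappa$. Then there is a sequence of problems with $\varepsilon\to0$ and $L=\log\alpha^{-1}\to\infty$, and there are procedures satisfying (2.1) with
$$\mu\,\mathbb ET\le\kappa\Psi(d,L)/\varepsilon^2\tag{4.1}$$
for all finitely supported $\nu$. All limits below are along this sequence.

Put $n=d+L$. Passing to a subsequence, assume that $d/n\to p$, and let $\psi=\Psi(p,1-p)$. Fix $\xi\in(\kappa\psi,\psi)$ with $\xi\ne p/2$, and take $\delta$ from Lemma 4.1. Fix $\eta\in(0,1/4]$ so small that, with $c=1+4\eta$,
$$\kappa\psi c^2(1+\eta)^3<\xi .$$
Finally, put
$$K=\lceil2/\delta^2\rceil,\qquad\tau=\frac{\xi n}{(c\varepsilon)^2},\qquad t=\frac\tau{1+\eta},\qquad t_0=\tau-t .$$

*Step 1: the prior.* Let $\zeta\in(0,1)$. The process has jumps $(1,\dots,1)$ at rate $\nu_0$, and jumps $\zeta^{2j}e_i$ at rates $\nu_{ij}$, where $1\le i\le d$, $1\le j\le K$ and $e_i$ is the $i$th unit vector. Give the rates independent gamma priors with scale $1/t_0$. The shape is $t_0$ for $\nu_0$ and $t_0\delta/(\xi n)$ for each $\nu_{ij}$. Both shapes tend to infinity. From now on $\mathbb P$ includes the prior.

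We have $\mu\ge\nu_0$ and $\mathbb E\nu_0^{-1}\to1$. By (4.1) and Markov's inequality, $\mathbb P(T>t)\le(1+o(1))(1+\eta)^{-2}$. Hence eventually
$$\mathbb P(T\le t)\ge\eta/2 .\tag{4.2}$$

For $J\in\{0,\dots,K\}^d$, define
$$\lambda_J=(\zeta^{-2J_i-1})_{i\le d},\qquad V_J=\tau\Big(\nu_0+\sum_i\sum_{j\le J_i}\nu_{ij}\Big),\qquad y_J=\tau\hat\Phi(\lambda_J).$$
The scalar product of $\lambda_J$ with a jump is at least $1/\zeta$ if the rate of that jump appears in $V_J$, and at most $\zeta$ otherwise. Therefore $|\tau\Phi(\lambda_J)-V_J|\le\tau\zeta\|\nu\|$, where $\|\nu\|$ is the total rate.

For each problem in the sequence, choose $\zeta$ so small that $\mathbb P(\tau\zeta\|\nu\|>1)\le\alpha$. By (2.1), the event
$$E=\Big\{\frac{y_J}{1+\varepsilon}-1\le V_J\le\frac{y_J}{1-\varepsilon}+1\ \text{ for all }J\Big\}$$
then satisfies
$$\mathbb P(E^c)\le2\alpha .\tag{4.3}$$

*Step 2: the posterior.* Let $w$ stand for any of the indices $0$ or $ij$. Given $\mathcal F_t$, the variables $\tau\nu_w$ are independent and distributed as $\Gamma_{k_w}$. Here $k_w$ is the prior shape plus the number of jumps of type $w$ in $[0,t]$.

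Put $u_w=(c\varepsilon)^2k_w$. Then $\mathbb Eu_0=\xi n$ and $\mathbb Eu_{ij}=\delta$. The ratio $\operatorname{Var}u_w/(\mathbb Eu_w)^2$ equals $t/\tau$ divided by the prior shape, so it tends to zero.

Call $i$ *regular* if $u_{ij}\in[\delta/2,2\delta]$ for all $j\le K$, and let $d'$ be the number of regular indices. Each $i$ is regular with the same probability, which tends to one. Thus $u_0/n\to\xi$ and $d'/n\to p$ in probability. Choose events $\mathcal G\in\mathcal F_t$ with $\mathbb P(\mathcal G)\to1$ on which these convergences are uniform.

In Steps 3 and 4 we work conditionally on $\mathcal F_t$, on the event $\mathcal G\cap\{T\le t\}$. The numbers $y_J$ are then fixed. We use only those $J$ with $J_i=0$ for all irregular $i$, and write
$$k_J=k_0+\sum_i\sum_{j\le J_i}k_{ij},\qquad u_J=(c\varepsilon)^2k_J,\qquad W_J=c\varepsilon(V_J-k_J).$$
Note that $k_J$ is the conditional mean of $V_J$, and that $\varepsilon k_J\ge\varepsilon k_0\to\infty$.

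*Step 3: the lengths of the intervals.* Suppose first that $y_J>(1+2\eta)k_J$ for some $J$. Then, eventually, $E$ requires $V_J\ge(1+\eta)k_J$. Markov's inequality gives
$$\mathbb P(E^c\mid\mathcal F_t)\ge\eta/2 .\tag{4.4}$$

Otherwise, the interval for each $V_J$ in the definition of $E$ eventually has half-length at most $(1+3\eta)\varepsilon k_J$. Thus there are $\mathcal F_t$-measurable numbers $b_J$ such that $E$ implies
$$|W_J-b_J|\le\frac{1+3\eta}c\,u_J\le u_J-\frac{\eta u_0}2\qquad\text{for all }J.\tag{4.5}$$
We treat this case next.

*Step 4: Gaussian approximation.* Represent $\Gamma_{k_0}$ as a sum of $\lceil u_0/\delta\rceil$ independent gamma variables of equal shape. Each $W_J$ is then a subsum of one collection of $O(n)$ independent terms of the form
$$c\varepsilon(\Gamma_k-k),\qquad (c\varepsilon)^2k\in[\delta/2,2\delta].$$
Couple each term, by the quantile transformation, with a centred normal variable of the same variance. Denote their difference by $\Delta$.

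The shapes $k$ tend to infinity uniformly. By the central limit theorem and the boundedness of the exponential moments of $(\Gamma_k-k)/\sqrt k$, we have $\mathbb Ee^{a|\Delta|}\to1$ uniformly, for each fixed $a$. Taking $a=4/(\eta\xi)$, we get eventually
$$\mathbb P\Big(\sum|\Delta|>\frac{\eta u_0}2\ \Big|\ \mathcal F_t\Big)\le e^{-2n+o(n)}\le\alpha .$$

Let $\widetilde W_J$ be the corresponding subsums of the normal variables. By (4.5),
$$\mathbb P(E\mid\mathcal F_t)\le\alpha+\mathbb P\big(|\widetilde W_J-b_J|\le u_J\text{ for all }J\mid\mathcal F_t\big).$$
Anderson's (1955) inequality states that a centred Gaussian vector is at least as likely to lie in a symmetric convex set as in any translate of it. So we may replace every $b_J$ by 0.

For regular $i$, the partial sums of $u_{i1},\dots,u_{iK}$, together with 0, form a $\delta$-grid. The variable $\max_J(\widetilde W_J-u_J)$ has exactly the law of the sum in Lemma 4.1 for these grids. Consequently,
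$$\mathbb P(E^c\mid\mathcal F_t)\ge q-\alpha .\tag{4.6}$$

*Step 5: conclusion.* Let $q_*$ be the infimum of $q$ over $\mathcal G$. Lemma 4.1 applies to every sequence of admissible parameters and grids, so $q_*/\alpha\to\infty$. Combining (4.2), (4.3), (4.4) and (4.6), we obtain
$$2\alpha\ge\big(\eta/2-o(1)\big)\min\{\eta/2,\ q_*-\alpha\}.$$
After division by $\alpha$, the right hand side tends to infinity. This is a contradiction. $\square$

**Remark 4.1.** The least favourable process explains the form of $\Psi$. It has a Poisson stream of unit jumps common to all coordinates, which accounts for the term $2\log\alpha^{-1}$ known from the estimation of a growth rate. It also has $d$ independent cascades of very small jumps. These hardly affect the growth rates, but $\Phi$ detects them at large $\lambda$. Each cascade adds one exponential variable to the maximal error, as in the case of equality in Corollary 3.1.

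**Remark 4.2.** Theorem 3.1 and inequality (3.3) are sharp without passage to a limit, and Theorem 3.3 holds for all $d$, $\varepsilon$ and $\alpha$. The optimality in (1.1) is asymptotic; we do not determine the minimax cost at fixed $\varepsilon$ and $\alpha$. The assumption of a known bound on the jumps cannot simply be dropped. Since $\Phi(se_i)/s\to\mu_i$ as $s\downarrow0$, a procedure satisfying (2.1) also estimates each $\mu_i$ with fixed relative precision. Without such a bound this is impossible (Niemiro, 2019, Remark 4.2).

## References

Adler, R.J., Brown, L.D., 1986. Tail behaviour for suprema of empirical processes. Ann. Probab. 14, 1–30.

Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170–176.

Dagum, P., Karp, R., Luby, M., Ross, S., 2000. An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. 29, 1484–1496.

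Dvoretzky, A., Kiefer, J., Wolfowitz, J., 1956. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Ann. Math. Statist. 27, 642–669.

Gajek, L., Niemiro, W., Pokarowski, P., 2013. Optimal Monte Carlo integration with fixed relative precision. J. Complexity 29, 4–26.

Giné, E., Koltchinskii, V., 2006. Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab. 34, 1143–1216.

Goix, N., Sabourin, A., Clémençon, S., 2015. Learning the dependence structure of rare events: a non-asymptotic study. In: Proceedings of the 28th Conference on Learning Theory. PMLR 40, 843–860.

Huber, M., 2017. A Bernoulli mean estimate with known relative error distribution. Random Structures Algorithms 50, 173–182.

Li, Y., Long, P.M., Srinivasan, A., 2001. Improved bounds on the sample complexity of learning. J. Comput. System Sci. 62, 516–527.

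Mayr, E.W., Subramanian, A., 1992. The complexity of circuit value and network stability. J. Comput. System Sci. 44, 302–323.

Niemiro, W., 2019. Fixed relative precision estimators of growth rate for compound Poisson and Lévy processes. Statist. Probab. Lett. 153, 151–156.

Samorodnitsky, G., Taqqu, M.S., 1994. Lévy measures of infinitely divisible random vectors and Slepian inequalities. Ann. Probab. 22, 1930–1956.

Tchen, A.H., 1980. Inequalities for distributions with given marginals. Ann. Probab. 8, 814–827.

Wellner, J.A., 1978. Limit theorems for the ratio of the empirical distribution function to the true distribution function. Z. Wahrsch. Verw. Gebiete 45, 73–88.
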